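# Markdown Pricing When the Crossing Number Is Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts non-increasing prices for $n$ rounds and faces an unknown demand curve from a known family. Jia, Li and Ravi (2023) showed that the worst-case regret for families with crossing number $k\ge1$ is $\tilde\Theta(n^{k/(k+1)})$. Mixture models and smoothness classes have infinite crossing number, and their revenue curves need not be unimodal. We show that the formula survives when $k$ is replaced by an *effective crossing number* that grows with $n$. For bounded analytic demand, the minimax regret is $\Theta(ne^{-\sqrt{G\log n}})$, where $G$ is the Green function between the lowest and the highest price. We also determine the regret, up to logarithmic factors, for mixtures of exponential, probit and sufficiently steep logit curves. A smoothness class admits sublinear regret if and only if it is quasi-analytic. Finally, if analytic demand has its optimal price a fixed distance below the highest price, the regret drops to $\tilde\Theta(n^{2/(2+\alpha)})$, where $\alpha$ is a harmonic measure.

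## 1. Introduction

A seller who never raises prices has to judge a deep discount before observing any sale at that discount. If revenue is unimodal in the price, she can walk down until revenue starts to fall. Otherwise she must extrapolate, because a fall may be followed by a higher peak.

Jia, Li and Ravi (2023) quantified the cost of this extrapolation for parametric models. Roughly, a family has *crossing number* $k$ if two of its curves meet at most $k$ times and $k+1$ noisy values determine a curve stably. They obtained regret $O(\log^2n)$ for $k=0$ and $\tilde O(n^{k/(k+1)})$ for $1\le k<\infty$, with matching worst-case lower bounds. Their $0$-crossing examples include one-parameter exponential and logit demand.

Now suppose that the market consists of an unknown number of segments, each with exponential or logit demand. Revenue can have several peaks, and two demand curves can cross arbitrarily often. Setting $k=\infty$ suggests linear regret, which is the truth for Lipschitz curves (Chen 2021). But mixtures are far more rigid than Lipschitz functions.

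> *Q1) Can a markdown policy learn such an infinite-crossing family without unimodality, and at what rate?*

A second way to impose rigidity is to bound the derivatives of the demand curve.

> *Q2) Exactly how much smoothness is needed to replace unimodality?*

We answer both questions. The main idea is to measure how far apart two curves can be if they cross $k$ times.

### 1.1. Our Contributions

1. **The effective crossing number.** We attach a *crossing profile* $(\rho_k)$ to a family and let $K(n)$ be the first $k$ with $\rho_k\le n^{-1/k}$. Under conditions that we verify for four families, the minimax regret is $\tilde\Theta(n^{K(n)/(K(n)+1)})$ (Theorem 3).
2. **Tight rates.** We determine the regret up to constant factors for analytic demand (Theorem 4), and up to logarithmic factors for mixtures (Theorem 5). This answers Q1.
3. **The value of starting high.** A known margin between the highest price and the optimal price gives a polynomial saving, whose exponent we identify (Theorem 6).
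4. **A dichotomy.** If the $j$-th derivative of demand is bounded by a log-convex sequence $M_j$, sublinear regret is possible exactly when $\sum_j M_{j-1}/M_j=\infty$ (Corollary 1). This answers Q2.

| Demand family | Minimax markdown regret |
|---|---|
| Crossing number $1\le k<\infty$ (worst case; known) | $\tilde\Theta(n^{k/(k+1)})$ |
| Bounded analytic | $\Theta(ne^{-\sqrt{G\log n}})$ |
| Exponential mixtures; steep logit mixtures | $\tilde\Theta(ne^{-\sqrt{G\log n}})$ |
| Probit mixtures | $ne^{-(1/2+o(1))\sqrt{\log n\log\log n}}$ |
| Bounded analytic, with a margin | $\tilde\Theta(n^{2/(2+\alpha)})$ |
| Smooth but not quasi-analytic | $\Theta(n)$ |

*Table 1. The first row is due to Jia, Li and Ravi (2023). The other rows are proved here.*

### 1.2. Related Work

Chen (2021) and Jia, Li and Ravi (2021) obtained the rate $\tilde\Theta(n^{3/4})$ for Lipschitz unimodal revenue, and showed that regret is linear if unimodality is dropped. Salem, Gupta and Kamble (2021) obtained $\tilde O(\sqrt n)$ under smoothness, concavity and a curvature condition. To our knowledge, all earlier sublinear markdown guarantees for nonparametric families assume unimodality.

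Without the markdown constraint, $s$ bounded derivatives give regret $\tilde O(n^{(s+1)/(2s+1)})$ (Wang, Chen and Simchi-Levi 2021). Every family that we study therefore has unconstrained regret at most $n^{1/2+o(1)}$.

Our tools come from the theory of ill-posed extrapolation.

- Noisy analytic continuation from a fixed set loses a fractional power of the noise level (Demanet and Townsend 2019, Trefethen 2020). See Batenkov, Demanet and Mhaskar (2019) for entire functions and Brown and Grabovsky (2024) for exponential mixtures.
- The extremal role of Blaschke products is classical (Fisher and Micchelli 1980).
- Bounding the number of zeros of a function through its size goes back, for quasi-analytic classes, to Bang (1953); see also Nazarov, Sodin and Volberg (2004). The crossing profile is a version of this idea.
- Kim (2014) and Polyanskiy and Wu (2021) perturb mixing distributions by orthogonal polynomials to prove lower bounds.

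In pricing, the seller also chooses the observation window and pays for its length in every later round. This trade-off produces the square root in our exponents. Our lower bounds adapt the high-order contact at the top price used by Jia, Li and Ravi (2023), and the stopping argument of Chen (2021).

## 2. Formulation and Basic Assumptions

Prices lie in $I=[a,1]$, where $0<a<1$, and we put $\ell=1-a$. A *demand curve* is a non-increasing function $d:I\to[0,1]$, with revenue $r_d(p)=p\,d(p)$. In round $t$ the seller posts $X_t\in I$ and observes a Bernoulli demand with mean $d(X_t)$.

A *markdown policy* chooses $X_1\ge\dots\ge X_n$ using past observations and independent randomness. It may depend on $n$ and on the family $\mathcal F$ that contains $d$. Its regret is
$$\mathrm{Reg}(X,d)=n\max_I r_d-\mathbb E\sum_{t=1}^n r_d(X_t).$$

**Assumption 1 (Smoothness).** The family $\mathcal F$ is bounded in $C^2(I)$.

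**Assumption 2 (Regular true curve).** The true curve is *regular*: $r_d$ has a unique maximizer $p^*$, and $r_d'(p^*)=0$.

We write $\mathrm{Reg}_n^*(\mathcal F)=\inf_X\sup_d\mathrm{Reg}(X,d)$, where the supremum is over regular $d\in\mathcal F$.

Both assumptions appear in Jia, Li and Ravi (2023). They also require the optimal price to be Lipschitz in the parameter. We impose no such condition. In a market with several segments the optimal price jumps when one revenue peak overtakes another, and our lower bounds use nearly tied peaks.

Throughout, $\|\cdot\|$ is the supremum norm on $I$. Positive constants $c,C$ may change from line to line and depend on $a$ and the family, but never on $n$ or $k$. A tilde hides powers of $\log n$.

## 3. Crossing Profile

### 3.1. An illustrative example: exponential mixtures

Consider the curves $\int e^{-\lambda p}\,d\mu(\lambda)$, where $\mu$ has mass at most one. They form an infinite-dimensional convex set, so any finite set of prices fails to identify them.

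However, the difference $q$ of two such curves is holomorphic and bounded by $2$ in the right half-plane. If $q$ has $k$ zeros in $I$, dividing by the corresponding Blaschke product gives
$$\|q\|\le2\Big(\frac{1-a}{1+a}\Big)^k .$$
Thus two curves that differ by $\varepsilon$ somewhere cross only $O(\log(1/\varepsilon))$ times. At any fixed accuracy, the family behaves like a finite-crossing one.

### 3.2. Profiles and the Effective Crossing Number

Let $P(k,h)=\{1-ih/(k-1):0\le i<k\}$ be the grid of $k$ equally spaced prices in $[1-h,1]$.

**Definition 1 (Crossing profile).** A positive sequence $\rho_k\to0$ is a *crossing profile* of $\mathcal F$ if there is a constant $C_0$ such that, for all $k\ge2$, $0<h\le\ell$ and $f,g\in\mathcal F$,
$$\|f-g\|\le C_0\rho_k+(C_0/h)^k\max_{P(k,h)}|f-g|. \tag{1}$$
The *effective crossing number* is $K(n)=\min\{k\ge1:\rho_k\le n^{-1/k}\}$.

The first term in (1) relaxes identifiability. The second plays the role of a robust parametrization.

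**Definition 2 (Tightness).** Let $\beta\ge0$. A profile is *$\beta$-tight* if, for all large $k$, we have $\rho_{k+1}\ge ck^{-\beta}\rho_k$ and some difference $q_k$ of two curves in $\mathcal F$ satisfies
$$|q_k(p)|\le(C(1-p))^k\ \text{ on } I,\qquad \|q_k\|=|q_k(a)|\ge ck^{-\beta}\rho_k. \tag{2}$$

### 3.3. Ties

Extrapolation error matters only if it can change the decision. Fix $a\le x<y\le1$. Let $U$ and $V$ be the sets of prices within distance $(y-x)/10$ of $x$ and $y$, respectively, and let $Z$ be the closure of $I\setminus(U\cup V)$.

Call $w\in C^2(I)$ *two-humped* if $w''<0$ on $U\cup V$ and $w<w(y)$ on $Z$. Put
$$\mathbf J(w)=\big(w'(x),\ w'(y),\ w(y)-w(x)\big).$$

**Definition 3 (Tie).** A family $\mathcal F$ has a *tie* at $(x,y)$ if it is convex and each open orthant of $\mathbb R^3$ contains $\mathbf J(r_d)$ for some $d\in\mathcal F$ with $0<d<1$ and $r_d$ two-humped. It is *flexible* if it has a tie at every pair $x<y$.

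In words, revenue can have peaks near $x$ and $y$, each peak can move in either direction, and either can be the higher one.

### 3.4. Examples

**Analytic demand.** Let $\Omega\subsetneq\mathbb C$ be a simply connected domain that contains $I$ and is symmetric about the real axis. For $B\ge1$, let $\mathcal A(\Omega,B)$ consist of the demand curves that extend holomorphically to $\Omega$ with modulus at most $B$.

Let $\varphi$ be the conformal map from $\Omega$ onto the unit disc with $\varphi(1)=0$ and $\varphi'(1)<0$. By symmetry, $\varphi$ is real and strictly decreasing on $I$. The Green function of $\Omega$ between $a$ and $1$ is $-\log\varphi(a)$.

**Mixtures.** Let $\mu$ range over measures of mass at most one, and let $\Phi$ be the standard normal distribution function. For fixed $b,\sigma>0$, the exponential, logit and probit mixtures are
$$\mathcal E=\Big\{\int_{[0,\infty)}e^{-\lambda p}d\mu(\lambda)\Big\},\quad
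\mathcal L_b=\Big\{\int_{\mathbb R}\frac{d\mu(v)}{1+e^{b(p-v)}}\Big\},\quad
\mathcal N_\sigma=\Big\{\int_{\mathbb R}\Phi\Big(\frac{v-p}\sigma\Big)d\mu(v)\Big\}.$$

**Smoothness classes.** Let $M=(M_j)_{j\ge0}$ be positive and log-convex, with $M_0=1$. Let $\mathcal S(M)$ consist of the $C^\infty$ demand curves with $\|d^{(j)}\|\le M_j$ for all $j$.

**Proposition 1 (Profiles).** *Each sequence below is a $\beta$-tight crossing profile.*

| Family | $\rho_k$ | $G$ | $\beta$ |
|---|---|---|---|
| $\mathcal A(\Omega,B)$ | $e^{-Gk}$ | $-\log\varphi(a)$ | 0 |
| $\mathcal E$ | $e^{-Gk}$ | $\log\frac{1+a}{1-a}$ | 1 |
| $\mathcal L_b$ | $ke^{-Gk}$ | $\log\coth(b\ell/4)$ | 3 |
| $\mathcal N_\sigma$ | $\sqrt k\,\big(e\ell^2/(2\sigma^2k)\big)^{k/2}$ | n/a | 2 |

**Proposition 2 (Ties).** *The families $\mathcal A(\Omega,B)$, $\mathcal E$, $\mathcal N_\sigma$ and $\mathcal S(M)$ are flexible. There is $b_0=b_0(a)$ such that $\mathcal L_b$ has a tie at $(a,1)$ for all $b\ge b_0$.*

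Both propositions are proved in Appendix A.

## 4. Infinite-crossing Family

### 4.1. The Extrapolate-and-Commit Policy

The policy $\mathrm{EC}(P,N)$ takes a set $P$ of $k$ prices and an integer $N\le n/k$.

1. Post each $p\in P$ for $N$ rounds, in decreasing order, and record the mean demand $\bar D(p)$.
2. Choose $\hat d\in\mathcal F$ that minimizes $\max_P|\hat d-\bar D|$ to within $N^{-1/2}$.
3. In all remaining rounds, post a maximizer of $r_{\hat d}$ on $[a,\min P]$.

### 4.2. Regret Analysis of the EC Policy

**Theorem 1 (Upper bound).** *If $(\rho_k)$ is a crossing profile of $\mathcal F$, then for all $n$ and all $k\ge2$,*
$$\mathrm{Reg}_n^*(\mathcal F)\le Cn\big(\rho_k+n^{-1/(k+3)}\big).$$

The proof is in Appendix B, and the idea is as follows. The top price may be optimal, so a seller who wants to lose only $\varepsilon$ per round can explore a window of length about $\sqrt\varepsilon$. An effect of order $k$ has size $\varepsilon^{k/2}$ in this window, and detecting it takes about $\varepsilon^{-k}$ rounds. The effects that remain undetected change demand by about $\rho_k$ at lower prices.

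### 4.3. Lower Bound

**Theorem 2 (Lower bound).** *Suppose that $\mathcal F$ has a $\beta$-tight profile $(\rho_k)$ and a tie at $(a,1)$. Then for all $n$ and all large $k$,*
$$\mathrm{Reg}_n^*(\mathcal F)\ge cn\min\{k^{-\beta}\rho_k,\ n^{-1/k}\}.$$

The proof, in Appendix C, starts from a curve whose peak at $1$ barely beats its peak at $a$. Adding a multiple of $q_k$ reverses the order of the peaks and is undetectable near $1$.

Together, the two bounds extend the finite-crossing formula.

**Theorem 3 (Minimax regret).** *Under the hypotheses of Theorem 2, with $K=K(n)$,*
$$\mathrm{Reg}_n^*(\mathcal F)=\tilde\Theta(n\rho_K)=\tilde\Theta\big(n^{K/(K+1)}\big).$$
*If $\beta=0$, both statements hold with $\Theta$ in place of $\tilde\Theta$.*

*Proof.* Since every $\rho_k$ is positive, $K\to\infty$. Since $\rho_k\to0$, we have $K\le\lceil\log n\rceil$ for large $n$. By the definition of $K$,
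$$\rho_K\le n^{-1/K},\qquad n^{-1/(K-1)}<\rho_{K-1}.$$
Apply Theorem 2 with $k=K$ and Theorem 1 with $k=K-4$. Using the ratio condition in Definition 2, we get
$$cK^{-\beta}n\rho_K\le \mathrm{Reg}_n^*(\mathcal F)\le Cn(\rho_{K-4}+\rho_{K-1})\le CK^{4\beta}n\rho_K .$$
Iterating the ratio condition gives $\rho_{K-1}\ge(cK^{-\beta})^K$. Hence
$$\rho_K\le n^{-1/(K+1)}\le\rho_{K-1}^{\,1-2/(K+1)}\le CK^{3\beta}\rho_K.\qquad\square$$

## 5. Analytic and Mixture Families

For $\rho_k=e^{-Gk}$ we have $K(n)=\lceil\sqrt{(\log n)/G}\,\rceil$. Propositions 1 and 2 and Theorem 3 then give the exact order.

**Theorem 4 (Analytic demand).** *With $G=-\log\varphi(a)$,*
$$\mathrm{Reg}_n^*(\mathcal A(\Omega,B))=\Theta\big(ne^{-\sqrt{G\log n}}\big).$$

This rate is eventually larger than $n^{1-\delta}$ for every $\delta>0$, and smaller than $n/(\log n)^s$ for every $s$.

**Theorem 5 (Mixtures).** *For $\mathcal E$, and for $\mathcal L_b$ with $b\ge b_0$, the minimax regret is $\tilde\Theta(ne^{-\sqrt{G\log n}})$, with $G$ as in Proposition 1. The upper bound for $\mathcal L_b$ holds for every $b>0$. For probit mixtures,*
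$$\mathrm{Reg}_n^*(\mathcal N_\sigma)=\tilde\Theta\big(n^{K(n)/(K(n)+1)}\big)=n\exp\Big(-\big(\tfrac12+o(1)\big)\sqrt{\log n\,\log\log n}\Big).$$

*Proof.* Apply Theorem 3, whose upper bound does not use the tie. For $\mathcal E$ and $\mathcal L_b$ we have $K(n)=\sqrt{(\log n)/G}+O(\log\log n)$. For $\mathcal N_\sigma$ we have $\log(1/\rho_k)\sim\frac k2\log k$, so $K(n)\sim2\sqrt{\log n/\log\log n}$. $\square$

These rates are slow because the top price may itself be optimal. Suppose instead that the seller knows that $p^*\le y$, for a fixed $y\in(a,1)$. She can then explore all of $W=[y,1]$ without overshooting.

Let $\omega$ be the harmonic measure of $W$ in $\Omega\setminus W$. This is the bounded harmonic function with boundary values $1$ on $W$ and $0$ on $\partial\Omega$. Put $\alpha=\min_I\omega\in(0,1)$.

**Theorem 6 (Starting high).** *Over the regular curves in $\mathcal A(\Omega,B)$ with $p^*\le y$, the minimax markdown regret is $\tilde\Theta(n^{2/(2+\alpha)})$.*

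The two bounds are proved in Appendices B and C, with constants that may depend on $y$.

## 6. Smooth Families

We now identify the boundary between sublinear and linear regret.

**Theorem 7 (Dichotomy).** *Let $\mathcal F$ be flexible and compact in $C^2(I)$. If two distinct curves in $\mathcal F$ agree on $[1-h,1]$ for some $h>0$, then $\mathrm{Reg}_n^*(\mathcal F)=\Theta(n)$. Otherwise $\mathrm{Reg}_n^*(\mathcal F)=o(n)$.*

This is also proved in Appendices B and C. To apply it, we use two classical results (Hörmander 1990, Theorems 1.3.8 and 1.3.5).

- **Denjoy–Carleman theorem.** Suppose $\sum_jM_{j-1}/M_j=\infty$. If $\|q^{(j)}\|\le CM_j$ for all $j\ge0$, and $q$ and all its derivatives vanish at one point, then $q=0$. Such classes are called *quasi-analytic*.
- **Bump functions.** If $\theta_0\ge\theta_1\ge\dots>0$ is summable, there is a nonzero $u\in C^\infty(\mathbb R)$ supported in $[0,\sum_j\theta_j]$ with $|u^{(j)}|\le2^j/(\theta_0\cdots\theta_j)$.

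**Corollary 1 (Smoothness needed to replace unimodality).** *The minimax regret of $\mathcal S(M)$ is $o(n)$ if $\sum_{j\ge1}M_{j-1}/M_j=\infty$, and $\Theta(n)$ otherwise.*

*Proof.* The family is flexible by Proposition 2 and compact by the Arzelà–Ascoli theorem. If the series diverges, the Denjoy–Carleman theorem puts us in the second case of Theorem 7.

If the series converges, put $\theta_j=\min\{\theta_0,2M_{j-1}/M_j\}$ for $j\ge1$. This sequence is non-increasing by log-convexity, and its sum is less than $\ell$ when $\theta_0$ is small. Only finitely many terms are truncated, so the corresponding bump satisfies $|u^{(j)}|\le CM_j$. Translate its support into $(a,1)$. For $s>0$ small and $s'>0$ much smaller, both $s(2-p)$ and $s(2-p)+s'u(p)$ belong to $\mathcal S(M)$. They agree near $1$. $\square$

For example, $M_j=\prod_{i\le j}i\log(e+i)$ permits sublinear regret, while $M_j=\prod_{i\le j}i\log^2(e+i)$ does not.

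## Appendix A. Omitted Proofs in Section 3

### A.1. Two Interpolation Bounds

**Lemma 1 (Growth of an interpolant).** *Let $w_0,\dots,w_{k-1}$ be real with $|w_i-w_j|\ge s|i-j|/(k-1)$. Let $L$ be a polynomial of degree less than $k$ with $|L(w_i)|\le\delta$ for all $i$. If $z\in\mathbb C$ is within distance $R$ of every $w_i$, then $|L(z)|\le(2eR/s)^{k-1}\delta$.*

*Proof.* Lagrange's formula gives
$$|L(z)|\le\delta\sum_{i=0}^{k-1}\frac{(R(k-1)/s)^{k-1}}{i!\,(k-1-i)!}=\delta\,\frac{(2R(k-1)/s)^{k-1}}{(k-1)!}.$$
Now use $j!\ge(j/e)^j$. $\square$

**Lemma 2 (Analytic extrapolation).** *Let $q$ be holomorphic on $\Omega$ with $|q|\le2B$. Put $m=\min_I|\varphi'|$ and $\delta=\max_{P(k,h)}|q|$. Then*
$$\|q\|\le2B\varphi(a)^k+2\big(4e/(mh)\big)^{k-1}\delta .$$

*Proof.* Let $Q=q\circ\varphi^{-1}$, and let $L$ be its interpolating polynomial at the images $w_i\in[0,\varphi(a)]$ of the grid. By Lemma 1, $|L|\le D:=(4e/(mh))^{k-1}\delta$ on the unit disc. Since $Q-L$ vanishes at each $w_i$, the maximum principle gives
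$$|Q(w)-L(w)|\le(2B+D)\prod_i\Big|\frac{w-w_i}{1-w_iw}\Big|.$$
For $0\le u\le v<1$ we have $(v-u)/(1-uv)\le v$. So each factor is at most $\varphi(a)$ when $w\in[0,\varphi(a)]$, and the claim follows. $\square$

### A.2. Proof of Proposition 1

The ratio condition is immediate in all four cases, so we verify (1) and (2). For a mixture family, any signed mixing measure of total variation at most one gives a difference of two members.

**Analytic demand.** Lemma 2 gives (1). Both $0$ and $\varphi^k$ belong to the family, and $q_k=\varphi^k$ satisfies (2) with $\beta=0$.

**Exponential mixtures.** Apply Lemma 2 on the right half-plane, with $B=1$ and $\varphi(p)=(1-p)/(1+p)$. This gives (1).

The Laguerre polynomial $L_k$ satisfies
$$\int_0^\infty e^{-\lambda p}\,e^{-\lambda}L_k(2\lambda)\,d\lambda=\frac{(-1)^k\varphi(p)^k}{1+p}.$$
Orthonormality and the recurrence $xL_k=-(k+1)L_{k+1}+(2k+1)L_k-kL_{k-1}$ give
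$$\int_0^\infty(1+x^2)L_k(x)^2e^{-x}\,dx=O(k^2).$$
By Cauchy–Schwarz, the signed mixing measure has total variation $O(k)$. Thus $q_k=ck^{-1}\varphi^k/(1+p)$ satisfies (2) with $\beta=1$.

**Logit mixtures.** On the strip $|\operatorname{Im}p|<(1-1/k)\pi/b$, every member has modulus at most $1/\sin(\pi/k)\le k$. The conformal map of this strip is
$$\varphi_k(p)=\tanh\frac{b(1-p)}{4(1-1/k)}.$$
Its derivative is bounded away from zero on $I$, uniformly in $k\ge2$, and $\varphi_k(a)=e^{-G}+O(1/k)$. Lemma 2 gives (1).

For (2), put $u=1-e^{-b(1-p)}$. The logit curves are exactly the functions $(1-s)/(1-su)$ with $0<s<1$. Let $\Pi(s)=T_{k+1}(2s-1)$ be the shifted Chebyshev polynomial, with zeros $s_0,\dots,s_k\in(0,1)$. Partial fractions give
$$\sum_{j=0}^k\frac1{(1-s_j)\Pi'(s_j)}\cdot\frac{1-s_j}{1-s_ju}=\frac1{u\,\Pi(1/u)}=\frac{u^k}{2^{2k+1}\prod_j(1-s_ju)}.$$
We have $|\Pi'(s_j)|\ge2(k+1)$ and $1-s_j\ge1/(4(k+1)^2)$. So the absolute values of the coefficients on the left sum to at most $2(k+1)^2$.

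The right side increases with $u$. It is at most $(C(1-p))^k$, because $u\le b(1-p)$ and $1-s_ju\ge e^{-b\ell}$. At $p=a$ we have $2/u-1=\cosh G$, so its value is at least $1/\cosh((k+1)G)\ge e^{-(k+1)G}$. Dividing by $2(k+1)^2$ proves (2) with $\beta=3$.

**Probit mixtures.** Use the variable $z=(1-p)/\sigma\in[0,\bar z]$, where $\bar z=\ell/\sigma$. The curves become mixtures of translates of $\Phi$. Integrating $\Phi'$ along a vertical segment shows that a difference $q$ of two curves satisfies
$$|q(u+iv)|\le2(1+|v|)e^{v^2/2}.$$

Let $z_i$ be the grid points and $m$ their midpoint. Put $Q(z)=q(z)e^{(z-m)^2/4}$, and let $L$ be its interpolating polynomial at the $z_i$. Hermite's remainder formula is
$$Q(z)-L(z)=\frac1{2\pi i}\oint_{|\zeta-m|=R}\ \prod_i\frac{z-z_i}{\zeta-z_i}\cdot\frac{Q(\zeta)}{\zeta-z}\,d\zeta .$$
Take $R^2=2k+4\bar z^2$. On the circle, $|Q|\le2(1+R)e^{R^2/4}$ and $|\zeta-z|\ge R/2$. Pairing grid points that are symmetric about $m$ gives
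$$\prod_i|\zeta-z_i|\ge(R^2-\bar z^2)^{k/2}\ge(2k)^{k/2}.$$
Hence $|Q-L|\le C\sqrt k\,(e\bar z^2/(2k))^{k/2}$ on $[0,\bar z]$. Lemma 1 bounds $L$, and $|q|\le|Q|\le C|q|$ on this interval. This proves (1).

For (2), let $\psi_k(v)=(2^kk!\sqrt\pi)^{-1/2}H_k(v)e^{-v^2/2}$ be the orthonormal Hermite functions. A Gaussian integral gives
$$\int\Phi'(z-v)\,e^{-v^2/2}e^{2tv-t^2}\,dv=2^{-1/2}e^{-z^2/4+tz}.$$
Compare coefficients using $e^{2tv-t^2}=\sum_kH_k(v)t^k/k!$, and integrate by parts. This yields
$$\int\Phi(z-v)\psi_k'(v)\,dv=\frac{z^ke^{-z^2/4}}{(2^{k+1}k!\sqrt\pi)^{1/2}}. \tag{3}$$
Both $\psi_k'$ and $v\psi_k$ are combinations of $\psi_{k-1}$ and $\psi_{k+1}$ with coefficients $O(\sqrt k)$. Thus $\int(1+v^2)\psi_k'^2=O(k^2)$, and Cauchy–Schwarz gives $\int|\psi_k'|=O(k)$.

Let $q_k$ be $c/k$ times (3). It increases on $[0,\bar z]$ for large $k$. By Stirling's formula its value at $\bar z$ is at least $ck^{-7/4}\rho_k$. This proves (2) with $\beta=2$. $\square$

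### A.3. Proof of Proposition 2

All the families are convex. The polynomial $-(p-x)^2(p-y)^2$ is two-humped and has $\mathbf J=0$, and $\mathbf J$ maps the cubic polynomials onto $\mathbb R^3$. So the two-humped functions with $\mathbf J$ in a given open orthant form a nonempty open subset of $C^2(I)$. This subset is invariant under positive scaling and under adding constants. A convex family is therefore flexible whenever
$$\{t\,r_d+t':\ t>0,\ t'\in\mathbb R,\ d\in\mathcal F,\ 0<d<1\}\ \text{ is dense in }C^2(I). \tag{4}$$

**Analytic and smooth families.** Given $w\in C^2(I)$, the function $(1+sw(p))/p$ is positive with negative derivative for small $s>0$. Approximate it in $C^2(I)$ by a polynomial in $\varphi$ for $\mathcal A(\Omega,B)$, or by a polynomial in $p$ for $\mathcal S(M)$. A small positive multiple of the approximant belongs to the family. This gives (4).

**Exponential mixtures.** Consider the functions $w(p)=p\int_0^\infty e^{-\lambda p}\psi(\lambda)\,d\lambda$, with $\psi$ bounded and compactly supported. Their closure in $C^2(I)$ contains $p$ times every polynomial in $e^{-p}$, so they are dense.

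Given such a $w$, choose $s>0$ with $s|\psi|\le1/2$. Normalize the measure $(1+s\psi)\,d\lambda$ on $[0,\Lambda]$ to have mass $1/2$. For large $\Lambda$, its revenue is proportional to $1-e^{-\Lambda p}+sw(p)$. This tends to $1+sw$ in $C^2(I)$ as $\Lambda\to\infty$, which gives (4).

**Probit mixtures.** For $\lambda>0$, the integral $\int\Phi((v-p)/\sigma)e^{-\lambda v}\,dv$ is a finite positive multiple of $e^{-\lambda p}$, and its truncations converge in $C^2(I)$. So the closed convex cone generated by $\mathcal N_\sigma$ contains the exponential mixtures just used, and (4) follows.

**Logit mixtures.** Fix eight curves that witness the tie of $\mathcal E$ at $(a,1)$. Extend each to a smooth non-increasing function $S:\mathbb R\to[0,1]$ that is constant near $-\infty$ and zero near $+\infty$. The mixing measure $-S'(v)\,dv$ gives the curve $\mathbb E\,S(p-\xi/b)$, where $\xi$ is standard logistic. This converges to $S$ in $C^2(I)$ as $b\to\infty$. The conditions on the eight curves are open, so they hold for all large $b$. $\square$

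## Appendix B. Details of the Upper Bounds

**Lemma 3 (Regret of EC).** *If $|P|=k$, then $\mathbb E\max_P|\hat d-d|\le2\sqrt{k/N}$, and*
$$\mathrm{Reg}(\mathrm{EC}(P,N),d)\le kN+n\Big(\max_Ir_d-\max_{[a,\min P]}r_d\Big)+2n\,\mathbb E\|\hat d-d\|.$$
*If $d$ is regular and $\min P=1-h$, the middle term is at most $Cnh^2$.*

*Proof.* Let $\xi=\max_P|\bar D-d|$. Then $\mathbb E\xi^2\le k/(4N)$ and $\max_P|\hat d-d|\le2\xi+N^{-1/2}$. This gives the first claim.

Exploration costs at most $kN$. The committed price earns within $2\|\hat d-d\|$ of the best price still available. This gives the second claim.

The middle term vanishes if $p^*\le1-h$. Otherwise, Taylor's theorem and $r_d'(p^*)=0$ give $r_d(p^*)-r_d(1-h)\le Ch^2$. $\square$

### B.1. Proof of Theorem 1

Put $\varepsilon=n^{-1/(k+3)}$ and $h=2C_0\sqrt\varepsilon$. If $h>\ell$ or $\varepsilon>1/4$, the trivial bound $n$ suffices.

Otherwise $n\varepsilon=\varepsilon^{-(k+2)}\ge k$, so $N=\lceil n\varepsilon/k\rceil$ satisfies $kN\le2n\varepsilon\le n$. Run $\mathrm{EC}(P(k,h),N)$. By (1) and Lemma 3,
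$$\mathbb E\|\hat d-d\|\le C_0\rho_k+2^{-k}\varepsilon^{-k/2}\cdot2k\,\varepsilon^{(k+2)/2}\le C_0\rho_k+\varepsilon .$$
The other two terms in Lemma 3 are $O(n\varepsilon)$. $\square$

### B.2. Upper Bound in Theorem 6

Choose a Bernstein ellipse with foci $y$ and $1$ and parameter $R>1$ whose closed interior lies in $\Omega$. Let $P$ consist of the $k=\lceil\log n/\log R\rceil$ Chebyshev points of $W$, endpoints included. Let $N=\lceil n^{2/(2+\alpha)}\rceil$, and put $q=\hat d-d$.

A function bounded by $2B$ and holomorphic in the ellipse is within $CR^{-k}$, on $W$, of a polynomial of degree less than $k$. Interpolation at $P$ has Lebesgue constant $O(\log k)$. These are Theorems 8.2 and 15.2 of Trefethen (2019). Therefore
$$\max_W|q|\le C\log k\,\Big(\max_P|q|+\frac1n\Big).$$
The maximum principle for $\log|q|$ on $\Omega\setminus W$ gives the two-constants inequality
$$|q(p)|\le2B\Big(\frac{\max_W|q|}{2B}\Big)^{\omega(p)}.$$
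Hence $\|q\|\le C(\max_W|q|)^\alpha$. Jensen's inequality and Lemma 3 give $\mathbb E\|q\|=\tilde O(N^{-\alpha/2})$.

The middle term in Lemma 3 vanishes because $p^*\le y$. The regret is thus $\tilde O(N+nN^{-\alpha/2})=\tilde O(n^{2/(2+\alpha)})$. $\square$

### B.3. Upper Bound in Theorem 7

Fix $h\in(0,\ell]$ and $\varepsilon>0$. No two distinct curves agree on $[1-h,1]$. By compactness, there is $\delta>0$ such that two curves within $\delta$ on this window are within $\varepsilon$ on $I$. The curves are uniformly Lipschitz, so for some $k$ it suffices that they are within $\delta/2$ on $P(k,h)$.

Run $\mathrm{EC}(P(k,h),\lfloor\sqrt n\rfloor)$. By Lemma 3 and Markov's inequality, $\mathbb P(\|\hat d-d\|>\varepsilon)\to0$ uniformly in $d$. Therefore
$$\limsup_n\ \mathrm{Reg}_n^*(\mathcal F)/n\le Ch^2+2\varepsilon.$$
Let $h$ and $\varepsilon$ tend to zero. $\square$

## Appendix C. Details of the Lower Bounds

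### C.1. Hiding a Revenue Peak

All our lower bounds follow from one lemma.

**Lemma 4 (Hidden peak).** *Suppose that $\mathcal F$ has a tie at $(x,y)$, and let $A\ge1$. There is $c_0>0$, depending only on $\mathcal F,x,y,A$, with the following property. Let $0<\varepsilon\le c_0$, and let $q$ be a difference of two curves in $\mathcal F$ such that*
$$q(y)=0,\qquad|q(x)|\ge\varepsilon,\qquad\|q\|\le A|q(x)|, \tag{5}$$
$$n\varepsilon\,q(p)^2\le(p-y)^2+\varepsilon\quad\text{for all }p\in[y-\sqrt\varepsilon,1]. \tag{6}$$
*Then $\mathcal F$ contains regular curves $d_0$ and $d_1$, with optimal prices $y$ and $x$, such that every markdown policy has regret at least $c_0n\varepsilon$ on one of them.*

*Proof.* Take $c_0$ small enough that $\sqrt\varepsilon\le(y-x)/10$. Write $q=f-g$, ordering the curves so that $q(x)>0$. By convexity we may replace $f$ by $g+\varepsilon q/q(x)$. Thus we may assume that $q(x)=\varepsilon$ and $\|q\|\le A\varepsilon$.

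**Step 1: A set of base curves.** Let $\mathcal H\subset\mathcal F$ be the convex hull of eight curves that witness the tie. No nonzero linear functional is nonnegative on all eight vectors $\mathbf J(r_d)$. So $\{\mathbf J(r_d):d\in\mathcal H\}$ contains a ball around the origin. By compactness there is $\gamma\in(0,1/4]$ such that every $d\in\mathcal H$ satisfies
$$2\gamma\le d\le1-2\gamma,\qquad r_d''\le-2\gamma\ \text{ on }U\cup V,\qquad r_d\le r_d(y)-2\gamma\ \text{ on }Z. \tag{7}$$

**Step 2: The two instances.** Let $\lambda>0$ be a small constant. Put $s(p)=\lambda p\,q(p)$ and $\Delta=s(x)=\lambda x\varepsilon$. For $d\in\mathcal H$ define
$$d_0=(1-\lambda)d+\lambda g,\qquad d_1=(1-\lambda)d+\lambda f.$$
Their revenues $r_0,r_1$ satisfy $r_1-r_0=s$. Choose $d$ so that
$$\mathbf J(r_0)=(-s'(x),\,0,\,\Delta/2).$$
By Assumption 1, the required value of $\mathbf J(r_d)$ is $O(\lambda)$ uniformly in $f$ and $g$. Step 1 therefore provides such a $d$ when $\lambda$ is small. Since $s(y)=0$, we obtain
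$$r_0'(y)=r_1'(x)=0,\qquad r_0(y)-r_0(x)=r_1(x)-r_1(y)=\Delta/2 .$$

For small $\lambda$, both curves satisfy (7) with $\gamma$ in place of $2\gamma$. Landau's inequality on $I$ gives
$$\|s'\|^2\le C\|s\|\,(\|s\|+\|s''\|)\le CA\lambda^2\varepsilon\le\gamma\Delta/4,$$
again for small $\lambda$. Fix such a $\lambda$; it does not depend on $n$, $\varepsilon$ or $q$. Strong concavity now yields
$$r_0(p)\le r_0(x)+\frac{\|s'\|^2}{2\gamma}\le r_0(y)-\frac\Delta4\quad\text{on }U,$$
$$r_1(p)\le r_1(y)+\frac{\|s'\|^2}\gamma-\frac\gamma4(p-y)^2\le r_1(x)-\frac\Delta4-\frac\gamma4(p-y)^2\quad\text{on }V.$$

Together with (7), these bounds show that $y$ is the unique maximizer of $r_0$ and $x$ is the unique maximizer of $r_1$. Both curves are therefore regular. The same bounds give a constant $c_1>0$ such that
$$r_0(y)-r_0(p)\ge c_1\varepsilon\quad\text{for }p<y-\sqrt\varepsilon, \tag{8}$$
$$r_1(x)-r_1(p)\ge c_1\big((p-y)^2+\varepsilon\big)\quad\text{for }p\ge y-\sqrt\varepsilon. \tag{9}$$

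**Step 3: Testing.** Let $\tau$ be the number of rounds with $X_t\ge y-\sqrt\varepsilon$. By monotonicity, these are the first $\tau$ rounds. Write $\mathbb P_i$ for the law of the history under $d_i$. Suppose that $\mathrm{Reg}(X,d_1)\le\gamma c_1n\varepsilon/16$. By (9),
$$\mathbb E_1\sum_{t\le\tau}\big((X_t-y)^2+\varepsilon\big)\le\gamma n\varepsilon/16. \tag{10}$$
In particular, Markov's inequality gives $\mathbb P_1(\tau>n/2)\le1/4$.

Let $\tilde{\mathbb P}$ be the law when the mean demand equals $d_0$ on $[y-\sqrt\varepsilon,1]$ and $d_1$ below. The variable $\tau$ has the same distribution under $\tilde{\mathbb P}$ and $\mathbb P_0$, since the two histories can be coupled until the price first leaves this interval.

For $v\in[\gamma,1-\gamma]$ we have $\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))\le2(u-v)^2/\gamma$. The chain rule, (6) and (10) give
$$\mathrm{KL}(\mathbb P_1\,\|\,\tilde{\mathbb P})\le\frac2\gamma\,\mathbb E_1\sum_{t\le\tau}q(X_t)^2\le\frac18 .$$
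By Pinsker's inequality, $\mathbb P_0(\tau>n/2)\le1/2$. Then (8) gives $\mathrm{Reg}(X,d_0)\ge c_1n\varepsilon/4$. $\square$

### C.2. Proof of Theorem 2

Apply Lemma 4 with $(x,y)=(a,1)$, $A=1$ and $q=q_k$. With $C$ as in (2), take
$$\varepsilon=\min\{1,c_0,C^{-2}\}\cdot\min\{|q_k(a)|,\ n^{-1/k}\}.$$
Condition (5) follows from (2). On $[1-\sqrt\varepsilon,1]$ we have $nq_k^2\le n(C^2\varepsilon)^k\le1$, which gives (6). $\square$

### C.3. Lower Bound in Theorem 6

**Step 1: An extremal function.** Let $\Psi$ map $\Omega\setminus W$ conformally onto an annulus $\{\theta<|\zeta|<1\}$, with $W$ corresponding to the inner circle. Then $|\Psi|=\theta^{\omega}$. The map is unique up to rotation, so by symmetry we may arrange that $\Psi(\bar z)=\overline{\Psi(z)}$. Define
$$Q_k=\Psi^k+\theta^{2k}\Psi^{-k}.$$
This function has modulus at most $2$, and its imaginary part tends to zero as $z$ approaches $W$. By the reflection principle it extends holomorphically across $(y,1)$. The two endpoints are removable singularities, so $Q_k$ is holomorphic on $\Omega$.

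Since $\Psi$ is real on $[a,y)$, the two terms of $Q_k$ have the same sign there. Hence
$$|Q_k|\le2\theta^{k\omega}\ \text{ on }I,\qquad|Q_k|\ge\theta^{k\omega}\ \text{ on }[a,y).$$

**Step 2: The perturbation.** Put $q=\eta\,(\varphi-\varphi(y))\,Q_k$ and $g=(1+\varphi)/4$. On $I$ we have $1/4\le g\le1/2$, and $g'$ is negative and bounded away from zero. On $\Omega$ we have $|q|\le4\eta$, so Cauchy's estimate gives $\|q'\|\le C\eta$. Thus $g$ and $g+q$ belong to $\mathcal A(\Omega,B)$ for a small $\eta>0$ that does not depend on $k$.

Let $x\in[a,y)$ satisfy $\omega(x)=\alpha$. Then
$$|q(x)|\ge c\,\theta^{k\alpha},\qquad|q(p)|\le C|p-y|\,\theta^{k\omega(p)}\ \text{ on }I. \tag{11}$$
Let $k$ be the least integer with $\theta^k\le n^{-1/(2+\alpha)}$, and let $\varepsilon=c'n^{-\alpha/(2+\alpha)}$. For small $c'$, (11) gives (5) with a constant $A$.

**Step 3: The window.** Take the ellipse from Appendix B.2, and write
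$$z=\frac{1+y}2+\frac{1-y}4\Big(\zeta+\frac1\zeta\Big),\qquad|\zeta|>1.$$
Between $W$ and the ellipse, the function $1-\log|\zeta|/\log R$ is harmonic, with boundary values $1$ and $0$. By the maximum principle it is at most $\omega$. Hence $\omega(p)\ge1-C\sqrt{y-p}$ for $p$ slightly below $y$.

Since $k\varepsilon^{1/4}\to0$, it follows that $\theta^{k\omega}\le2\theta^k$ on $[y-\sqrt\varepsilon,1]$ for large $n$. On this interval, (11) gives
$$n\varepsilon\,q(p)^2\le Cn\varepsilon\,\theta^{2k}(p-y)^2\le Cc'(p-y)^2 .$$
So (6) holds for small $c'$. The family is flexible, and Lemma 4 gives regret at least $c\,n^{2/(2+\alpha)}$ on a regular curve with optimal price at most $y$. $\square$

### C.4. Lower Bound in Theorem 7

Let $q\ne0$ be a difference of two curves that vanishes on $[1-h,1]$, and let $x<1$ maximize $|q|$. Apply Lemma 4 with $y=1$, $A=1$ and $\varepsilon=\min\{c_0,|q(x)|,h^2\}$. Condition (5) is immediate, and the left side of (6) is zero for every $n$. Since $\varepsilon$ does not depend on $n$, the regret is linear. $\square$
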